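# Active Top-K Ranking from Chains of Reliable Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active top-$K$ ranking of $n$ items when the better item of each pair wins with probability above $1/2$. Call a pair *reliable* if this probability is at least $1/2+\sqrt\Delta$. Mohajer, Suh and Elmahdy showed that $\tilde O(n/\Delta)$ comparisons suffice when each top-$K$ item reliably beats every lower item. We determine the cost of relaxing this condition to allow chains of at most $h$ reliable pairs.

For $h\ge2$, $K\le n/2$ and $\Delta\le1/16$, the minimax sample complexity of top-$K$ partitioning is
$$\frac{n^{2h/(h+1)}+nK}{\Delta},$$
up to factors polylogarithmic in $n$. The same holds for top-$K$ sorting when $h\ge3$. For sorting with $h=2$, the term $nK$ becomes $n\min(K,\sqrt n)$. Thus the near-linear bound fails at the first relaxation, even for $K=1$, where the exponents for $h=2,3,4,\dots$ are $4/3,\ 3/2,\ 8/5,\dots$

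## 1. Introduction

Search engines, recommenders and crowdsourcing platforms often need only the best few items of a large collection, and can choose which pairs to show their users. (Mohajer et al., 2017) studied this task under the *Sorted-by-Probabilities* (SP) model, also called weak stochastic transitivity. They sort the top $K$ items using
$$O\left((n+K\log K)\frac{\max(\log\log n,\log K)}{\Delta_K}\right)\ \text{comparisons},\qquad \Delta_K=\min_{i\le K,\ j>i}(P_{ij}-\tfrac12)^2, \tag{1}$$
where $P_{ij}$ is the probability that the item of rank $i$ beats the item of rank $j$.

In terms of $\Delta_K$, only logarithmic factors can be saved. The parameter itself leaves more room. If item 1 clearly beats $u$ and $u$ clearly beats $v$, the SP model forces $1\succ v$. Yet items 1 and $v$ may be almost tied in a direct comparison, and this one pair makes (1) arbitrarily large. Two questions follow: (a) does a near-linear bound survive when short chains of clear wins replace direct ones? (b) does the cost remain almost independent of $K$?

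**Contribution.** Both answers are negative. For every chain length $h\ge2$ and every $K\le n/2$, we determine the minimax cost up to polylogarithmic factors (Table 1).

The main result is a lower bound of order $n^{2h/(h+1)}/\Delta$ for finding the best item, for each fixed $h\ge2$. We arrange the items in a random ring with several levels of sparse shortcuts, cut the ring, and plant a winner. The shortcuts put every item within $h$ steps of the winner. A switching argument shows that a much smaller budget cannot detect the cut. We also prove lower bounds that grow with $K$, and give algorithms matching all these bounds up to logarithmic factors.

**Related work.** Noisy selection with a common gap goes back to (Feige et al., 1994). (Ren et al., 2020) give gap-dependent bounds under strong stochastic transitivity (SST) and a triangle inequality. Without SST, (Falahatgar et al., 2018) prove a quadratic lower bound for selecting the best item. (Lou et al., 2022) rank all items at a cost governed by the gaps between adjacent items, and (Saad et al., 2026) use the whole gap matrix to identify a Condorcet winner. Section 3.2 compares these results with ours.

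## 2. Problem Formulation

**Comparison model.** A set $V$ of $n$ items has an unknown ranking, written $1\succ\dots\succ n$ in the analysis. A randomized algorithm chooses pairs adaptively. In each comparison, $i$ beats $j$ independently with probability $P_{ij}=1-P_{ji}$. The SP model requires $P_{ij}>1/2$ for $i<j$.

**Chain condition.** Fix $\gamma\in(0,1/4]$ and put $\Delta=\gamma^2$. An ordered pair $(i,j)$ is *reliable* if $P_{ij}\ge1/2+\gamma$. Item $i$ *$h$-dominates* $j$ if a directed path of at most $h$ reliable pairs leads from $i$ to $j$. The two tasks are as follows.

- *Sorting:* output $(1,\dots,K)$, given that $i$ $h$-dominates $j$ whenever $i\le K$ and $j>i$.
- *Partitioning:* output $\{1,\dots,K\}$, given that $i$ $h$-dominates $j$ whenever $i\le K<j$.

The algorithm knows $n,K,h,\Delta$, but not which pairs are reliable. For $h=1$, the sorting condition is exactly $\Delta_K\ge\Delta$.

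**Performance metric and goal.** Let $S^*_{\mathsf S}$ and $S^*_{\mathsf P}$ be the smallest fixed budgets with which the respective task can be solved, with error at most $1/4$, on every SP instance satisfying its condition. A majority vote over $O(\log(1/\delta))$ runs reduces the error to $\delta$.

Throughout, $n$ exceeds a universal constant, $2\le h<n$ and $1\le K\le n/2$. Implied constants are universal, and a tilde hides a fixed power of $\log n$.

**Remark 1.** Under SST, the ends of a reliable chain form a reliable pair, so $h$ plays no role. The question arises from the extra generality of the SP model.

## 3. Main Results

**Theorem 1 (lower bounds).** *There is a universal $c>0$ such that the following hold for $h\ge2$, $K\le n/2$ and $\Delta\le1/16$.*

*(i) If $n\ge(25h)^{h+2}$, then*
$$\min(S^*_{\mathsf S},S^*_{\mathsf P})\ge\frac{c\,n^{2h/(h+1)}}{h^3\Delta}.$$

*(ii) We have $S^*_{\mathsf P}\ge c\,n(K-1)/\Delta$. The same bound holds for $S^*_{\mathsf S}$ if $h\ge3$. If $h=2$, then $S^*_{\mathsf S}\ge c\,n\min(K-1,\sqrt n)/\Delta$.*

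**Theorem 2 (upper bounds).** *For $h\ge2$, $K\le n/2$ and $\Delta\le1/16$,*
$$\max(S^*_{\mathsf S},S^*_{\mathsf P})=O\left(\big(h\,n^{2h/(h+1)}\log n+nK\big)\frac{\log n}{\Delta}\right).$$
*If $h=2$, then also $S^*_{\mathsf S}=O(n^{3/2}\log^4n/\Delta)$.*

Section 4 proves Theorem 2, and Section 5 proves Theorem 1. Together they give Table 1.

| | Partitioning | Sorting |
|---|---|---|
| $h=2$ | $n^{4/3}+nK$ | $n^{4/3}+n\min(K,\sqrt n)$ |
| $h\ge3$ | $n^{2h/(h+1)}+nK$ | $n^{2h/(h+1)}+nK$ |

*Table 1. The value of $\Delta\cdot S^*$ for $K\le n/2$ and $\Delta\le1/16$, up to polylogarithmic factors.*

The table holds uniformly in $h$. To see this, let $h_0$ be the largest integer with $(25h_0)^{h_0+2}\le n$. Then $h_0=O(\log n/\log\log n)$, and the theorems cover $h\le h_0$ directly.

Maximality of $h_0$ gives $n^{2/(h_0+1)}=O(h_0^2)$. The instance classes grow with $h$, so every $h\ge h_0$ requires $\Omega(n^2/(\Delta\log^5n))$ comparisons. Examining all pairs, as in Lemma 1 below, costs $O(n^2\log n/\Delta)$.

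### 3.1. Consequences

**Penalty due to indirect evidence.** Chains of length two already cost a factor of about $n^{1/3}$ over (1). Chains of logarithmic length are almost as costly as unrestricted ones.

**Dependence on $K$.** Up to logarithmic factors, the complexity is independent of $K$ while $K\le n^{(h-1)/(h+1)}$. It then grows linearly in $K$, except that sorting with $h=2$ levels off at $K=\sqrt n$.

**Active vs. passive ranking.** Examining all pairs is a passive scheme, and no passive scheme does much better. Take a uniformly random ranking with all gaps equal to $\gamma$. Exchanging ranks $K$ and $K+1$ alters just one pair. A passive design with budget $S$ compares that pair $S/\binom n2$ times on average, so Markov's inequality and Lemma 2(c) below give $S=\Omega(n^2/\Delta)$.

For $K\le n^{(h-1)/(h+1)}$, the minimax gain from adaptivity is therefore $\tilde\Theta(n^{2/(h+1)})$.

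### 3.2. Comparison to Related Work

The $\Omega(n^2)$ bound of (Falahatgar et al., 2018) uses an instance whose reliable pairs form a Hamiltonian path, corresponding to $h=n-1$. Bound (1) concerns $h=1$. To our knowledge, the range between these endpoints had not been determined. The guarantee of (Lou et al., 2022) is $\tilde O(n^2/\Delta)$ when adjacent gaps equal $\gamma$.

At constant confidence, and up to logarithmic factors, (Saad et al., 2026) find the best item using
$$\min\left\{\sum_{j>1}\frac1{(P_{1j}-1/2)^2},\quad \sum_{j>1}\frac{n}{\sum_{i<j}(P_{ij}-1/2)^2}\right\}$$
comparisons. This can be of order $n^2/\Delta$ already for $h=2$: let the reliable pairs form a tree of depth two, and make all other gaps tiny. Theorem 2 gives $\tilde O(n^{4/3}/\Delta)$ there. Their lower bounds concern algorithms correct on all Condorcet matrices, whereas we use both the total order and the chain condition.

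A vertex that reaches all others within two steps is called a king. Finding one takes $O(n)$ randomized queries in a tournament (Mande et al., 2024) and $\Theta(n^2)$ in a general digraph (Ismaili Alaoui & Mande, 2025). Our graphs are acyclic and may omit most pairs.

Our algorithms borrow random pivots from (Hoare, 1961), and landmarks of geometrically decreasing density from (Thorup & Zwick, 2005). Lemma 2(b) adapts the symmetry behind the relational adversary method (Aaronson, 2006) to noisy comparisons.

## 4. Proposed Ranking Algorithms

Call a digraph on $V$ *admissible* if every edge points from a better item to a worse one and the task's chain condition holds with edges in place of reliable pairs. A *probe* of a pair reveals whether it is an edge and, if so, its direction. Answers are stored, so no pair is probed twice.

**Lemma 1.** *If $L$ probes solve the task with probability at least $7/8$ on every admissible graph, then $O(L\log n/\Delta)$ comparisons solve it with error at most $1/4$.*

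*Proof.* Put $\lambda=\ln(4n^2)$ and $m=\lceil2\lambda/\Delta\rceil$. Implement a probe by $m$ comparisons. Declare $i\to j$ if $i$ wins more than $m/2+\sqrt{m\lambda/2}$ of them.

Imagine that these comparisons are drawn in advance for all pairs. By Hoeffding's inequality, with probability at least $7/8$, the better item $i$ of every pair $\{i,j\}$ wins more than $mP_{ij}-\sqrt{m\lambda/2}$ times. Then no edge points the wrong way and every reliable pair is an edge. The graph is therefore admissible. ∎

Let $B_r(v)$ be the set of vertices having a path of at most $r$ edges **to** $v$, including $v$ itself. Given $B_{r-1}(v)$, we can find $A\cap B_r(v)$ by probing all pairs between $A$ and $B_{r-1}(v)$.

### 4.1. Top-K Selection: Climbing through Landmarks

If $v$ is outside the top $K$, then $B_h(v)$ contains the top $K$ and nothing ranked below $v$. This makes $v$ a useful pivot, provided that its smaller balls are cheap to explore. When a ball is large, we find a landmark in it and move there instead.

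Put $d=n^{1/(h+1)}$. For $1\le r<h$, draw a uniformly random *landmark set* $R_r\subseteq V$ of size $\lceil n/d^r\rceil$.

```
Algorithm 1
  C ← V
  for each u in V, in uniformly random order:
      if u ∈ C: CLIMB(u)
  output C

CLIMB(v)
  for r = 1, ..., h−1:                          (stage r)
      find R_r ∩ B_r(v)
      for each w ≠ v in this set:
          if CLIMB(w): return true
      find B_r(v)
  C' ← (C ∩ B_h(v)) \ {v}                       (final step)
  if |C'| ≥ K: set C ← C' and return true
  return false
```

**Correctness.** Let $T$ be the top-$K$ set and $U=V\setminus T$. Recursive calls always move to better items.

If $v\in T$, all its balls lie in $T$. By induction on rank, CLIMB$(v)$ returns false and leaves $C$ unchanged. If $v\in U$, then $T\subseteq B_h(v)\setminus\{v\}$. By induction, CLIMB$(v)$ returns true, preserves $T\subseteq C$, and leaves in $C$ only items better than $v$. Hence the output is $T$.

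For sorting, we then probe all pairs in $T$. A path between consecutive items must be a single edge, so these probes reveal the order.

**Sample complexity.** At most $nK$ pairs meet $T$. It remains to count probes with both ends in $U$. Only calls at vertices of $U$ make such probes.

Put $\Lambda=1+4\ln n$. A fixed set of at least $4d^r\ln n$ vertices misses $R_r$ with probability at most $n^{-4}$. Thus, except with probability $n^{-2}$, every set $(U\cap B_r(v))\setminus\{v\}$ of that size meets $R_r$. The exceptional event adds at most one to the expected number of probes.

Outside that event, a call at $v\in U$ that completes stage $r$ satisfies
$$|U\cap B_r(v)|\le\Lambda d^r. \tag{2}$$
This also holds for $r=0$.

First consider a call at $v\in U$ that returns during stage $r$. Its earlier stages, if any, only probe pairs meeting $B_{r-2}(v)$. By (2), its own probes within $U$ number at most
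$$n\Lambda d^{r-2}+|R_r|\Lambda d^{r-1}\le3n\Lambda d^{r-2}.$$
It ends with a call at a vertex of $R_r\cap U$. Over the whole execution, calls in $U$ occur at strictly improving ranks. Hence at most $|R_r|\le2n/d^r$ calls return during stage $r$. Summed over $r$, their cost is at most $6h\Lambda n^2/d^2$.

Next consider a call at $v\in U$ that reaches the final step. It costs at most
$$n\Lambda d^{h-2}+|C\cap U|\Lambda d^{h-1}.$$
Each main-loop call in $U$ produces exactly one such call. Its starting vertex is uniform in the current $C\cap U$, and only better items survive. After $j$ such rounds, $\mathbb E|C\cap U|\le n2^{-j}$. The expected number of rounds is therefore $O(\log n)$, and the expected sum of the sizes $|C\cap U|$ is at most $2n$.

Finally, $\ln n\le(h+1)d$ and $nd^{h-1}=n^2/d^2=n^{2h/(h+1)}$. The expected total number of probes is thus
$$O\big(h\,n^{2h/(h+1)}\log n+nK\big).$$
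Stopping at eight times this bound and applying Lemma 1 proves the first part of Theorem 2.

### 4.2. Top-K Sorting with Two-Step Chains

Let $h=2$ and $s=\lceil\sqrt n\rceil$. We output items in order and delete them. Deleting a prefix of the ranking does not affect paths between the remaining items. Degrees and balls below refer to the remaining graph, and $c_1$ is a large constant.

Include each vertex in a set $R$ independently with probability $p=\min(1,c_1\ln n/s)$. Probe all pairs meeting $R$, which costs $O(n^{3/2}\log n)$ with probability $1-O(1/n)$.

Call a vertex *light* if it has at most $2ps$ remaining in-neighbours in $R$. Light vertices stay light until deleted. Chernoff bounds, with a union bound over all vertices and prefixes, show that with probability $1-O(1/n)$:

- every vertex of in-degree at most $s$ is light;
- every light vertex has in-degree at most $4s$.

Thus *pivoting* on a light vertex $u$, that is, computing $A\cap B_2(u)$, costs at most $n+4s|A|$ probes.

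The procedure EXTRACT$(k,A)$ outputs the next $k$ items, which are among the original top $K$. Its input $A$ is a set of light vertices containing every light vertex among those $k$ items. We start with $k=K$ and all light vertices.

1. While $|A|>8k$, draw $\lceil c_1\ln n\rceil$ independent uniform pivots from $A$. Keep only those $x\in A$ that lie in $B_2(u)$ for at least $3/4$ of the pivots $u$.
2. If $k\le s$, repeatedly pivot on a uniform undecided $u\in A$. If $|A\cap B_2(u)|\le k$, accept $A\cap B_2(u)$. Otherwise reject $u$ and $A\setminus B_2(u)$. When all of $A$ is decided, probe all accepted pairs, then output and delete the accepted items in order.
3. If $k>s$, call EXTRACT$(\lceil k/2\rceil,A)$ and then EXTRACT$(\lfloor k/2\rfloor,A')$. Here $A'$ consists of the remaining vertices that were in $A$ after Step 1 or became light during the first call.

**Correctness.** In Step 1, a member of the next $k$ items lies in $B_2(u)$ for at least $7/8$ of all $u\in A$. Each of the $\lfloor|A|/2\rfloor$ worst members of $A$ does so for at most half. By Hoeffding's inequality, an iteration keeps the former and removes the latter, except with probability $n^{-3}$. Hence there are $O(\log n)$ iterations, and the input requirement passes to both recursive calls.

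In Step 2, the next $k$ items have in-degree below $s$, so all belong to $A$. If $u$ is one of them, $B_2(u)$ is exactly the prefix ending at $u$. Otherwise $B_2(u)$ contains all $k$ of them as well as $u$. Every decision is therefore correct.

A pivot decides itself and all items on one side of it. The expected number of undecided items thus shrinks by a factor of at most $3/4$ per pivot. So $O(\log n)$ pivots suffice, except with probability $n^{-3}$.

**Sample complexity.** A call with input $A$ makes $O((n+s|A|)\log^2n)$ probes of its own. There are $O(\sqrt n)$ calls, at $O(\log n)$ depths.

At one depth, the input sizes sum to at most $16K+n$. Indeed, a parent passes at most $8k$ old vertices to each child, and each vertex becomes light only once. The total is $O(n^{3/2}\log^3n)$ probes with probability $1-O(1/n)$. Lemma 1 completes the proof of Theorem 2. ∎

## 5. Lower Bounds

### 5.1. Hidden Sets of Pairs

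A digraph $G$ without opposite edges defines a comparison matrix. The tail of an edge beats its head with probability $1/2+\gamma$, and all other pairs are fair coins. An algorithm with budget $S$ can be run on this matrix even if $G$ has cycles.

If $G$ is admissible for some ranking, a correct algorithm succeeds on it with probability at least $3/4$. To see this, bias the fair coins by $\varepsilon$ toward that ranking and let $\varepsilon\to0$.

Fix a correct algorithm, and put
$$\eta=\frac1{50},\qquad q=\left\lfloor\frac{\eta^2}{22\Delta}\right\rfloor.$$
We will draw a random graph $G$ together with auxiliary objects. Given $G$, the run on $G$ is independent of those objects. We regard edge sets as sets of unordered pairs. A random set $F$ of pairs is

- *$\rho$-spread* if $\mathbb P(e\in F\mid G)\le\rho$ for every pair $e$;
- *$\epsilon$-hidden* if the run on $G$ makes more than $q$ comparisons in $F$ with probability at most $\epsilon$.

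Given $\rho$, write $\beta=S\rho/(q+1)$. Note that
$$\beta=\Omega(1)\quad\Longrightarrow\quad S=\Omega\big(1/(\rho\Delta)\big). \tag{3}$$

**Lemma 2.**

*(a) A $\rho$-spread set is $\beta$-hidden.*

*(b) Suppose that $(G,F,G',F')$ and $(G',F',G,F)$ have the same law, that $G$ and $G'$ agree outside $F\cup F'$, and that $F'$ is $\rho$-spread. Then $F$ is $(2\beta+2\eta)$-hidden.*

*(c) Suppose that a random graph $H$ agrees with $G$ outside the union of at most three sets $F_i$, where $F_i$ is $\epsilon_i$-hidden. For any answer $A$ drawn together with these objects,*
$$\mathbb P_H(\text{output}=A)\le\mathbb P_G(\text{output}=A)+\sum_i\epsilon_i+2\eta.$$

*Proof.* Part (a) is Markov's inequality, since the expected number of comparisons in $F$ is at most $S\rho$.

The KL divergence between Bernoulli laws with parameters in $\{1/2-\gamma,1/2,1/2+\gamma\}$ is at most $(2\gamma)^2/(3/16)\le22\Delta$. Fix two graphs, and halt the run by a rule that lets it see at most $3q$ outcomes on pairs where they differ. By the chain rule, the divergence between the two halted transcripts, including any pending request, is at most $66q\Delta\le3\eta^2$. By Pinsker's inequality, their total variation distance is at most $2\eta$. We apply this conditionally on the graphs and auxiliary objects, and then average.

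For (b), halt at the first request that would be the $(q+1)$-st in $F$ or the $(q+1)$-st in $F'$. Call these two events $E$ and $E'$. By symmetry and (a),
$$\mathbb P_{G'}(E)=\mathbb P_G(E')\le\beta.$$
Hence $\mathbb P_G(E)\le\beta+2\eta$. A run with more than $q$ comparisons in $F$ triggers $E$ or $E'$, proving (b).

For (c), halt at the first request that would be the $(q+1)$-st in some $F_i$. Apply the total variation bound to the event that the run is halted or outputs $A$. ∎

### 5.2. Top-1 Selection: A Ring with Shortcuts

We prove Theorem 1(i). Put $d=\lfloor(n/(2h))^{1/(h+1)}\rfloor$, so $d\ge25h$. Write $h=2\ell+1+a$ with $a\in\{1,2\}$ and $\ell\ge0$. For $0\le k\le\ell$, set
$$M=d^{h+1},\qquad D_k=d^{2k+a},\qquad N_k=M/D_k,\qquad N=N_0.$$
In particular, $N_\ell=d^2$.

**The ring.** There are $N$ *stations*. Station $i$ contains a *level-$k$ block* whenever $i\le N_k$. This block has an entrance $X_i^k$ and an exit $Y_i^k$, each of size $D_k$, with all edges $X_i^k\to Y_i^k$.

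These sets are all disjoint, with one exception: if $a=1$, then $X_i^0=Y_i^0$, with no edges inside. Within each station, we also include all edges $Y_i^0\to X_i^k$ for $k\ge1$.

Place the stations in a uniformly random cyclic order $\sigma$. Then add the following edges, independently.

- *Links.* For each station $j$ with predecessor $i$, choose a uniform subset of $Y_i^0$ of size $d^{2-a}$. Add all edges from it to $X_j^0$.
- *Shortcuts.* For each $k<\ell$ and $j\le N_k$, let $i$ be the nearest station strictly preceding $j$ that has a level-$(k+1)$ block. Add one uniformly random edge from $Y_i^{k+1}$ to $X_j^k$.

For $h=2$, this is simply a cycle of $d^2$ layers of size $d$, each beating the next.

The ring has at most $2(\ell+1)M\le hM\le n/2$ vertices. Add $K-1$ *leaders*, which form a transitive tournament and beat all other items. Let every ring vertex beat all items still unused. Call the resulting graph $G$.

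*Cut $t$* is the gap just before station $t$. A link or shortcut *spans* the cuts met when going forward from its tail to its head. Let $F_t$ be the set of link and shortcut edges spanning cut $t$.

**Planting a winner.** Independently of everything else, choose a uniform station $t$ and a uniform vertex $o$ among the $M$ vertices of $\bigcup_iX_i^0$. Let $W$ consist of

- all of $X_t^0$;
- a fresh uniform vertex from every level-$\ell$ entrance;
- a fresh uniform vertex from every entrance whose incoming shortcut lies in $F_t$.

Obtain $H$ from $G$ by deleting $F_t$ and all edges entering $o$, and adding $o\to w$ for every $w\in W\setminus\{o\}$.

**Lemma 3.** *The graph $H$ is admissible for both tasks. Its top $K$ items are the leaders followed by $o$.*

*Proof.* List the leaders, then $o$, then the stations starting from $t$, then the unused items. Within a station, list blocks by increasing level, with entrances before exits. Every edge of $H$ points forward. It remains to show that every ring vertex is within distance $h$ of $o$.

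We claim that each level-$k$ entrance contains a vertex within distance $2(\ell-k)+1$. For $k=\ell$, this follows from the definition of $W$. Let $k<\ell$. If the entrance's shortcut was deleted, the entrance meets $W\cup\{o\}$. Otherwise the shortcut starts in a level-$(k+1)$ exit, which by induction lies entirely within distance $2(\ell-k)$. This proves the claim.

If $a=1$, each $Y_i^0$ therefore has a vertex within distance $2\ell+1=h-1$, and every vertex of $Y_i^0$ is a tail of the outgoing link. If $a=2$, all of $Y_i^0$ is within distance $2\ell+2=h-1$.

In both cases, the surviving links and the edges to $X_t^0$ put every level-0 entrance within distance $h$. The edges $Y_i^0\to X_i^k$ do the same for the other entrances. Every exit is within distance $h$ by these bounds and the claim. ∎

**Hiding the changes.** Put
$$\tau=\lceil\ln(50h)\rceil,\qquad w_k=\tau N/N_k,\qquad \rho=12\tau^2d^2/M^2.$$
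Since $d\ge25h$, we have $6\tau/d^2\le\eta$.

Call a cut *regular* if, for each $1\le k\le\ell$, a level-$k$ block occurs both in the $w_k$ stations before it and in the $w_k$ stations after it. The order read from a uniform cut is a uniform permutation. Such a cut is therefore irregular with probability at most
$$2\sum_{k=1}^{\ell}(1-N_k/N)^{w_k}\le he^{-\tau}\le\eta. \tag{4}$$
If a shortcut into a level-$k$ entrance spans a regular cut, both its end stations lie within $w_{k+1}$ stations of that cut.

**Lemma 4.** *The set $F^*=\{\{o,w\}:w\in W\setminus\{o\}\}$ is $(\beta+\eta)$-hidden.*

*Proof.* Condition on $\sigma$ and $G$, and fix $y\in X_j^k$. The first rule defining $W$ selects $y$ with probability at most $1/N\le d^2/M$. The second, which applies when $k=\ell$, does so with probability $1/D_\ell=d^2/M$.

When $k<\ell$, the probability that $t$ is regular and the third rule selects $y$ is at most
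$$\frac{w_{k+1}}N\cdot\frac1{D_k}=\frac{\tau d^2}M.$$
Thus $\mathbb P(y\in W,\ t\text{ regular}\mid\sigma,G)\le2\tau d^2/M$.

The vertex $o$ is independent and uniform on $M$ vertices. If we replace $F^*$ by the empty set when $t$ is irregular, it therefore becomes $(4\tau d^2/M^2)$-spread, and hence $\rho$-spread. Apply Lemma 2(a) and (4). ∎

**Lemma 5.** *For a uniform cut $t$ independent of $(\sigma,G)$, the set $F_t$ is $(2\beta+6\eta)$-hidden.*

*Proof.* Choose three independent uniform cuts $t_1,t_2,t_3$. Let $\mathcal E$ be the event that they are all regular and divide the ring into three arcs of at least $w_\ell$ stations each. By (4),
$$\mathbb P(\mathcal E^c)\le3\eta+6w_\ell/N=3\eta+6\tau/d^2\le4\eta.$$

Three directed arcs can be joined into a cycle in two ways. On $\mathcal E$, let $\sigma'$ be the other one. Keep all links and shortcuts that span none of the three cuts, and redraw the others according to $\sigma'$. This gives $G'$. Put $F=F_{t_1}\cup F_{t_2}\cup F_{t_3}$, and let $F'$ be the set of redrawn edges. Off $\mathcal E$, put $\sigma'=\sigma$, $G'=G$ and $F=F'=\emptyset$.

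*Symmetry.* The event $\mathcal E$ depends only on the three arcs, not on how they are joined. For fixed $t_1,t_2,t_3$, the map $\sigma\mapsto\sigma'$ is thus an involution, and it preserves the uniform law.

Whether a link or shortcut into a station is kept depends only on that station's arc. If it is kept, its tail station is the same in both orders. The other links and shortcuts are drawn independently in $G$ and $G'$. Hence $(G,F,G',F')$ and $(G',F',G,F)$ have the same law.

*Spread.* Condition on $\sigma$ and $G$. Fix $x\in Y_i^{k+1}$ and $y\in X_j^k$, and suppose that $x\to y$ is a redrawn shortcut. Then $i$ is among the last $w_{k+1}$ stations of an arc $I$, and $j$ is among the first $w_{k+1}$ stations of the arc $J$ that follows $I$ in $\sigma'$.

In $\sigma$, the arc $J$ does not follow $I$. So the cut ending $I$ and the cut starting $J$ are *different* members of the independent triple. Each must fall in a prescribed set of $w_{k+1}$ positions, and there are six ordered choices of two cuts. Including the choice of endpoints, the probability of this edge is at most
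$$6\left(\frac{w_{k+1}}N\right)^2\frac1{D_{k+1}D_k}=\frac{6\tau^2d^2}{M^2}.$$
Likewise, a given ordered pair is a redrawn link edge with probability at most
$$\frac6{N^2}\cdot\frac{d^{2-a}}{D_0}=\frac{6d^2}{M^2}.$$

An ordered pair is eligible for at most one of these roles. Allowing both orientations shows that $F'$ is $\rho$-spread. By Lemma 2(b), $F$ is $(2\beta+2\eta)$-hidden. Since $F_{t_1}\subseteq F$ on $\mathcal E$, the lemma follows. ∎

**Sample complexity.** Let $u$ be the station containing $o$. It is uniform and independent of $(\sigma,G)$. All edges entering $o$ from within the ring lie in $F_u$. The edges from the leaders are fixed padding: the deletion defining $H$ applies only to ring edges, so the leaders still beat $o$.

Thus $H$ agrees with $G$ outside $F_t\cup F_u\cup F^*$. The run on $G$ is independent of $o$, so it outputs the correct answer for $H$ with probability at most $1/M$. Lemmas 2(c), 3, 4 and 5 give
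$$\frac34\le\frac1M+2(2\beta+6\eta)+(\beta+\eta)+2\eta=\frac1M+5\beta+0.3.$$

Hence $\beta\ge0.08$, and (3) gives $S=\Omega(d^{2h}/(\tau^2\Delta))$. Since $d\ge25h$,
$$d^{2h}\ge\tfrac12(d+1)^{2h}\ge\frac{n^{2h/(h+1)}}{8h^2}.$$
Together with $\tau^2=O(h)$, this proves Theorem 1(i). ∎

### 5.3. Top-K Partitioning and Sorting

We prove Theorem 1(ii), and may assume $K\ge2$. In both constructions, $G$ and $H$ are admissible but have different answers. We obtain $H$ by promoting a uniformly random item $y$ from a set $Y$ of at least $n/4$ low items.

**Partitioning.** Divide the items into a set $Z$ of size $K-1$, one item $b$, a set $W$ of size $\lfloor n/4\rfloor$, and the remainder $Y$. In $G$:

- every item of $Z$ beats all items outside $Z$;
- $b$ beats all of $W$;
- each item of $Y$ has one independent uniform parent in $W$.

This graph is admissible for $h=2$, with top set $Z\cup\{b\}$.

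Choose uniform $y\in Y$ and $z\in Z$. To obtain $H$, delete the edge from $W$ to $y$ and reverse the edge $z\to y$. The order
$$Z\setminus\{z\},\ y,\ z,\ b,\ W,\ Y\setminus\{y\}$$
is topological, and $y$ reaches everything below it through $z$. So $H$ is admissible for $h=2$, with top set $Z\cup\{y\}$.

Put $\rho=1/(|Y|\min(K-1,|W|))$. The reversed pair is $\rho$-spread. To handle the deleted edge, form $G'$ by resampling the parent of $y$ in $W$. The old and new parent edges have the symmetry required by Lemma 2(b), and the new one is $\rho$-spread. The deleted edge is therefore $(2\beta+2\eta)$-hidden.

On $G$, the algorithm outputs the answer for $H$ with probability at most $1/4$. Lemma 2(c) gives
$$\frac34\le\frac14+3\beta+4\eta. \tag{5}$$
By (3), $S=\Omega(n(K-1)/\Delta)$. This covers every $h\ge2$.

**Sorting.** Let $z_1,\dots,z_K$ form a transitive tournament, with every $z_i$ beating all of a set $W$. The set $W$ consists of $g$ groups of size $s$, where
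$$(g,s)=\begin{cases}(1,\lfloor n/4\rfloor),&h\ge3,\\ (\lfloor\sqrt n/2\rfloor,\lfloor\sqrt n/2\rfloor),&h=2.\end{cases}$$
The remaining items form $Y$. Each has one independent uniform parent in each group, and there are no other edges. This graph $G$ is admissible for $h=2$, with answer $(z_1,\dots,z_K)$.

Choose uniform $y\in Y$ and $i\in\{1,\dots,K-1\}$. To obtain $H$, delete all edges entering $y$ and add $z_i\to y\to z_{i+1}$. If $h=2$, also add edges from $y$ to all of one uniformly chosen group.

Rank $y$ between $z_i$ and $z_{i+1}$. Every $z_j$ reaches all lower items within two steps. The item $y$ reaches the lower $z_j$ and all of $W$ within two steps, and the rest of $Y$ within three. If $h=2$, it reaches the rest of $Y$ in two steps through the chosen group. Hence $H$ is admissible, and its answer contains $y$.

Put $\rho=2/(|Y|\min(K-1,s))$. The added edges form a $\rho$-spread set. Resampling all parents of $y$ also gives a $\rho$-spread set, with the symmetry required by Lemma 2(b). The deleted edges are therefore $(2\beta+2\eta)$-hidden, and (5) holds again. By (3),
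$$S=\Omega\big(n\min(K-1,s)/\Delta\big).$$
Substituting the two values of $s$ completes the proof of Theorem 1. ∎
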